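# When does an optimal mean-field control become singular? A threshold at Gaussian interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We control the drift of a Brownian motion on the torus $\mathbb T^d$, with values in the unit ball. The running cost is a bounded, continuous, convex function of the law, and there is no control or terminal cost. The cost vanishes along a target flow whose drift stays uniformly inside the ball. It dominates the interaction energy, relative to that flow, of a kernel with Fourier coefficients $e^{-\phi(|n|)}$, where $\phi$ is nondecreasing and superlogarithmic. If $\int_1^\infty\phi(r)r^{-3}dr<\infty$, every optimal law equals the target after a time independent of the horizon and of the initial law. For differentiable costs the optimal control is singular from then on. For every such $\phi$ with a divergent integral, the conclusion fails for some smooth time-dependent quadratic cost and for some autonomous Lipschitz convex cost. In contrast, on the circle with the uniform target, all smooth time-independent positive semidefinite convolution kernels produce a singular control after one universal time.

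## 1. Introduction

Our state equation, posed on $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$, is
$$dX_t=v_t\,dt+\sqrt2\,dB_t,\qquad P_{X_0}=\mu_0,\qquad v_t\in U:=\{|v|\le1\},\tag{1.1}$$
and the cost to be minimized is
$$J_T(v)=\int_0^TF(t,P_{X_t})\,dt.\tag{1.2}$$
Here $P_{X_t}$ is the law of $X_t$.

Peng [16] proved the stochastic maximum principle for general control sets. Buckdahn, Li and Ma [4] extended it to coefficients depending on the law. The principle says nothing about the control when the Hamiltonian is constant in $v$. Second-order conditions for this singular case were studied by Tang [18], by Zhang and Zhang [20] and, for mean-field systems, by Guo and Xiong [13]. These works start from an optimal control that is assumed to be singular. In the example of [13] this happens because the state starts at a minimum of the cost. The next example has the same feature.

**Example 1.1.** Let $\lambda$ be the uniform law, let $\alpha>0$, and put
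$$F(\mu)=\frac12\sum_{n\in\mathbb Z^d\setminus0}e^{-|n|^\alpha}|\hat\mu(n)|^2 .$$
This is a smooth pair interaction, and $\alpha=2$ gives the periodic Gaussian kernel. If $\mu_0=\lambda$, then $v=0$ is optimal, the adjoint process vanishes, and the Hamiltonian does not depend on $v$. If $\mu_0\ne\lambda$, the law must first be steered towards $\lambda$. It is not clear whether it ever gets there.

We localize the definition of [13] in time.

**Definition 1.2.** A control is *singular on an interval* of positive length if, for almost every $t$ in it, the Hamiltonian along the state and adjoint processes is almost surely independent of $v\in U$.

We ask whether an optimal control must become singular in finite time. The answer depends on how strongly the cost penalizes high frequencies. Consider the convex costs of Hypothesis 3.1, which give frequency $n$ a weight of at least $e^{-\phi(|n|)}$. We prove that the target is reached for all of them, from every initial law, if and only if
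$$\mathcal I(\phi):=\int_1^\infty\frac{\phi(r)}{r^3}\,dr<\infty .\tag{1.3}$$
For differentiable costs, reaching the target is the same as becoming singular. The Gaussian kernel just fails (1.3).

We also prove that, on the circle with the uniform target, a smooth time-independent positive semidefinite convolution kernel gives a singular control after a universal time. When (1.3) fails, an arbitrarily small time-dependent perturbation of rank one can destroy this property.

The closest earlier results belong to turnpike theory; see the survey [11]. For mean-field games and control, [5], [6] and [3] prove exponential closeness to a stationary state. Faulwasser and Bonvin [9] relate exact turnpikes to singular problems in finite dimensions. Gugat, Schuster and Zuazua [12] prove arrival in finite time for exactly controllable systems, using a nondifferentiable norm as the tracking term. Their exact-penalty argument does not apply to Example 1.1, where the cost is differentiable and dominates no power of any Sobolev norm. We know of no published criterion for entry into a singular arc in mean-field control. With $\phi(r)=r^2\omega(1/r)$, condition (1.3) becomes the Dini condition of Belaud and Shishkov [2] for a different problem, namely extinction under degenerate absorption.

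Several tools are borrowed. The flux used to interpolate between two laws is that of Dacorogna and Moser [7]. The counterexample uses states that are costly to leave, in the spirit of unstable zeros in cheap control [14]. Its two costs come from the symmetric rank-one secant formula [8] and from Rockafellar's construction of a convex function with prescribed subgradients [17].

Section 2 collects known facts, and Section 3 states the results. Section 4 estimates the controlled laws and constructs a flow that approaches $\lambda$ slowly. Section 5 contains the inequalities for the cost. The theorems are proved in Section 6.

## 2. Preliminaries

We write $\langle f,\mu\rangle=\int f\,d\mu$ and $\hat\mu(n)=\int e^{-in\cdot x}\mu(dx)$. Absolutely continuous measures are identified with their densities with respect to $\lambda$.

**Definition 2.1.** A *flow* is a weakly continuous family $(m_t)$ of probability measures on $\mathbb T^d$ which solves
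$$\partial_tm=\Delta m-\operatorname{div}G\tag{2.1}$$
in distributions, with a *flux* $G_t=b(t,\cdot)m_t$ for some Borel $b$ with $|b|\le1$. We write this constraint as $|G|\le m$.

We use the following standard results.

**Theorem 2.2.**

(i) ([19], [10]) For Borel $b$ with $|b|\le1$, equation (1.1) with $v_t=b(t,X_t)$ has a unique strong solution. Its laws form the unique flow with drift $b$ starting from $\mu_0$.

(ii) (Gaussian bounds, [1]) Every flow has a positive density for $t>0$. There is $c_0=c_0(d)\in(0,1]$ such that $c_0\le m_t\le1/c_0$ for $t\ge1$.

(iii) ([21, Lemma 2.4]) Let $\chi\in C_c^\infty(\mathbb R^d\setminus0)$. For $s\ge0$ and $L\ge1$, the Fourier multiplier $\chi(n/L)e^{-s|n|^2}$ has norm at most $Ce^{-csL^2}$ on $L^\infty(\mathbb T^d)$, where $c,C>0$ depend only on $\chi$.

(iv) (Parabolic $L^p$ and Schauder theory, [15]) If $f$ is Lipschitz on $[0,T]\times\mathbb T^d$, the problem $-\partial_tw-\Delta w+|\nabla w|=f$, $w(T)=0$, has a solution of class $C^{1,2}$.

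By Itô's formula, the laws under any control form a flow, with $b(t,x)=\mathbb E[v_t\mid X_t=x]$. By (i), minimizing over controls is therefore the same as minimizing over flows. The flows on $[0,T]$ starting from $\mu_0$ form a convex compact set, because $|G|\le m$ is preserved by mixtures and weak limits. In particular, optimal controls exist for all the costs below.

## 3. Formulation of the entry problem and the main results

Controls are $U$-valued and progressively measurable for the augmented filtration of $(X_0,B)$, where $X_0$ and $B$ are independent. For a signed measure $\rho$, put
$$\|\rho\|_\phi^2=\sum_{n\ne0}e^{-\phi(|n|)}|\hat\rho(n)|^2=\langle K_\phi*\rho,\rho\rangle,\qquad K_\phi(x)=\sum_{n\ne0}e^{-\phi(|n|)}e^{in\cdot x}.$$

**Hypothesis 3.1.**

(1) The function $\phi:[1,\infty)\to[0,\infty)$ is nondecreasing, and $\phi(r)/\log r\to\infty$. Thus $K_\phi$ is smooth.

(2) The target $(\bar m_t)_{t\ge0}$ is a flow with drift $\bar b$, where $|\bar b|\le1-\delta$ and $0<\delta\le1$.

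(3) The cost $F(t,\mu)$ is Borel, and it is convex and weakly continuous in $\mu$. For some $M\ge1$,
$$F(t,\bar m_t)=0,\qquad\tfrac12\|\mu-\bar m_t\|_\phi^2\le F(t,\mu)\le M .$$

We call $F$ *differentiable* if it has a linear derivative $F'(t,\mu,x)$ in $\mu$ such that $\partial_\mu F=\nabla_xF'$ is bounded, Borel, and continuous in $(\mu,x)$. The first-order adjoint equation and the Hamiltonian of [13] then reduce to
$$-dp_t=\partial_\mu F(t,m_t,X_t)\,dt-q_t\,dB_t,\quad p_T=0,\qquad H=p\cdot v+\sqrt2\operatorname{tr}q+F,\tag{3.1}$$
where $m_t=P_{X_t}$. A control is thus singular on an interval exactly when $p$ vanishes there.

**Lemma 3.1.** Assume Hypothesis 3.1. Let $u$ be an optimal control, with flow $m$.

(i) If $m_\tau=\bar m_\tau$ for some $\tau<T$, then $m=\bar m$ on $[\tau,T]$. If moreover $F$ is differentiable, $u$ is singular on $[\tau,T]$.

(ii) If $F$ is differentiable and $u$ is singular on an interval, then $m=\bar m$ on that interval.

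*Proof.* (i) Following $\bar m$ after $\tau$ costs nothing. Hence $F(t,m_t)=0$ for almost every $t>\tau$, which gives $m=\bar m$ there. The law $\bar m_t$ has full support and minimizes $F(t,\cdot)$. So $F'(t,\bar m_t,\cdot)$ is constant, and (3.1) gives $p=0$ on $[\tau,T]$.

(ii) The drift of $p$ vanishes on the interval. Since $m_t$ has full support, $F'(t,m_t,\cdot)$ is constant for almost every such $t$. By convexity $m_t$ minimizes $F(t,\cdot)$, so $m_t=\bar m_t$. Both flows are continuous. ∎

The first two theorems show that (1.3) is the exact criterion.

**Theorem 3.2.** Assume Hypothesis 3.1 and $\mathcal I(\phi)<\infty$. There is $C=C(d)$ such that, with
$$T_*=C\delta^{-1}\big(1+\log M+\mathcal I(\phi)\big),$$
the following holds for every $\mu_0$ and every $T>T_*$. Every optimal flow equals $\bar m$ on $[T_*,T]$. If $F$ is differentiable, every optimal control is singular on $[T_*,T]$.

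**Theorem 3.3.** Let $\phi$ satisfy Hypothesis 3.1(1), with $\mathcal I(\phi)=\infty$. Let $d\ge1$, $\bar m\equiv\lambda$, $\eta>0$ and $N\in\mathbb N$. There are a smooth initial density with $\|\mu_0-1\|_\infty<\eta$ and two costs satisfying Hypothesis 3.1, for each of which no optimal flow ever equals $\lambda$, whatever the horizon $T$.

(a) The first cost is
$$F(t,\mu)=\tfrac12\|\mu-\lambda\|_\phi^2+\tfrac12\langle\psi_t,\mu-\lambda\rangle^2 .$$
Here $t\mapsto\psi_t$ is continuous into $C^\infty(\mathbb T^d)$, tends to $0$ in $C^\infty$ as $t\to\infty$, and satisfies $\sup_t\|\psi_t\|_{C^N}<\eta$. No optimal control for this cost is singular on any interval.

(b) The second cost is independent of time and Lipschitz for the 1-Wasserstein distance. We do not claim that it is differentiable.

The third theorem needs no lower bound on the kernel.

**Theorem 3.4.** There is an absolute constant $T^*$ with the following property. Let $d=1$, and let $K\in C^\infty(\mathbb T)$ be even, with Fourier coefficients $\kappa_n\ge0$. Put
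$$F(\mu)=\tfrac12\sum_{n\ne0}\kappa_n|\hat\mu(n)|^2 .$$
For every $\mu_0$ and every $T>T^*$, every optimal control is singular on $[T^*,T]$, and $F(P_{X_t})=0$ there.

## 4. Quantitative analysis of the controlled laws

We first show that a bounded drift can sustain only small displacements at high frequencies. For two flows $m,\bar m$, put
$$\rho_t=m_t-\bar m_t,\qquad r(t)=\|\nabla\Delta^{-1}\rho_t\|_\infty .$$

**Lemma 4.1.** For $t\ge2$, the function $r$ is continuous and bounded by a constant $C_1=C_1(d)$. Moreover, for every integer $i\ge1$,
$$r(t)>C_14^{-i}\quad\Longrightarrow\quad\tfrac12\|\rho_t\|_\phi^2\ge\exp\big(-\phi(2^i)-C_1i\big).\tag{4.1}$$

*Proof.* Let $\Pi_L$ have symbol $\chi_0(n/L)$, where $0\le\chi_0\le1$ is smooth, equals $1$ on $\{|\xi|\le1/2\}$, and vanishes on $\{|\xi|\ge1\}$. Duhamel's formula reads
$$m_t=e^\Delta m_{t-1}-\int_0^1e^{s\Delta}\operatorname{div}G_{t-s}\,ds .$$
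By Theorem 2.2(ii), $m$ and $G$ are bounded by $1/c_0$ on $[t-1,t]$. Theorem 2.2(iii) therefore gives
$$\|(\Pi_{2L}-\Pi_L)\nabla\Delta^{-1}\rho_t\|_\infty\le Ce^{-cL^2}+C\int_0^1e^{-csL^2}ds\le CL^{-2}.$$
Summing over dyadic $L\ge2^i$, we get
$$\|(1-\Pi_{2^i})\nabla\Delta^{-1}\rho_t\|_\infty\le C4^{-i}.$$
Since $\Pi_1\rho_t=0$, the case $i=0$ bounds $r$. The Fourier coefficients of $\rho_t$ are continuous in $t$, so $r$ is continuous. Finally, the Cauchy–Schwarz inequality for the frequencies below $2^i$ gives
$$r(t)\le C4^{-i}+2^{(i+1)d/2}e^{\phi(2^i)/2}\|\rho_t\|_\phi .$$
This implies (4.1) when $C_1$ is large. ∎

The rest of this section prepares Theorem 3.3. We build a flow from periodic patterns at finer and finer scales. Each pattern traps excess mass in a slab, and even the full outward drift on its boundary lets this mass out only slowly.

Fix $V_0\in C_c^\infty(1,2)$ such that $-\frac12\le V_0''\le1$, the set $I=\{V_0''=1\}$ is a nondegenerate interval, and $V_0>0$ on $I$. To obtain it, take a small bump that is a positive constant near $3/2$, and add $h^2\omega((y-3/2)/h)$ with $h$ small. Here $\omega\in C_c^\infty(\mathbb R)$ has an even second derivative with values in $[-\frac12,1]$, equal to $1$ exactly on $[-1,1]$.

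Fix an integer $\Lambda\ge2$ with $2\pi/\Lambda<|I|$. Let $\beta$ be a smooth probability density supported in $I$, obtained by convolving a bump with the uniform density of an interval of length $2\pi/\Lambda$. Then
$$\int\beta g\,dy=0\quad\text{for every $2\pi/\Lambda$-periodic $g$ of mean zero.}\tag{4.2}$$

For small $\ell>0$, put $\mathcal D=\partial_y^2-\ell\partial_y$. Let $\zeta\in C_c^\infty(1,2)$ equal $1$ on an open interval $I'\supset I$. Define
$$V=V_0+\zeta E,\qquad Q=c_\ell\,\zeta e^{\nu y}.$$
Here $\mathcal DE=\ell V_0'$ with $E(1)=E'(1)=0$, the number $\nu>0$ solves $\nu^2-\ell\nu=1$, and $c_\ell$ is chosen so that $\int\beta Q=1$. In $C^2$, we have $V=V_0+O(\ell)$ and $Q=O(1)$. Also
$$\mathcal DV=V_0'',\qquad\mathcal DQ=Q\ge c>0\qquad\text{on }I'.\tag{4.3}$$

Given $\theta>0$, $S\ge3$ and $L\ge1$, define two continuous functions of $s\in\mathbb R$:

- $\vartheta(s)=\theta e^{s-L-1}$ on $[-1,L+1]$, $\vartheta=\theta$ outside $[-2,L+1]$, and $\vartheta$ is affine on $[-2,-1]$;
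- $\chi=1$ on $[-2,L+1]$, $\chi=0$ outside $[-S,L+S]$, and $\chi$ is affine on the two remaining intervals.

Put $W(s,y)=\chi(s)\big(V(y)-\vartheta(s)Q(y)\big)$ for $0\le y\le\pi\Lambda$. Extend $W$ to an odd $2\pi\Lambda$-periodic function of $y$. Set
$$Y(s):=\int\beta W\,dy=\chi\Big(\int\beta V-\vartheta\Big),\qquad Z(s):=\int\beta\,\mathcal DW\,dy=\chi(1-\vartheta).\tag{4.4}$$

**Lemma 4.2.** There are constants $\theta,S,y_*>0$ such that, for all small $\ell$ and all $L\ge1$,
$$|W_{yy}-W_s|\le1+\ell W_y\quad\text{a.e.},\tag{4.5}$$
and
$$Y\ge y_*,\qquad Z\le1,\qquad Y'=Z'=Z-1=-\vartheta\qquad\text{on }(-1,L+1).\tag{4.6}$$
The functions $Y,Z$ are bounded and Lipschitz on $\mathbb R$, uniformly in $\ell$ and $L$.

*Proof.* By parity it suffices to prove (4.5) for $1<y<2$. It consists of the inequalities
$$\mathcal DW-W_s\le1,\qquad W_{yy}+\ell W_y-W_s\ge-1 .$$
Both left sides equal $\chi V_0''+O(\ell+\theta+1/S)$. When these parameters are small, the second inequality holds everywhere and the first holds outside $I'$.

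On $I'$ we use (4.3). For $-2<s<L+1$ we have $\vartheta'\le\vartheta$, so
$$\mathcal DW-W_s=V_0''+(\vartheta'-\vartheta)Q\le1 .$$
For the other values of $s$,
$$\mathcal DW-W_s=\chi(V_0''-\theta Q)-\chi'(V-\theta Q)\le1-c\theta+C/S .$$
We choose $\theta$ small and then $S$ large. The remaining assertions follow from (4.4) and $\int\beta V_0>0$. ∎

Put $k_j=\Lambda^j$ and $L_*=2\Lambda^2S$. Let $j_0\ge3$ be large, and let numbers $L_j\ge L_*$ be given for $j\ge j_0$, with
$$\sum_jL_jk_j^{-2}=\infty .\tag{4.7}$$
Write $W^j,Y_j,Z_j,\vartheta_j$ for the functions above with $\ell=1/k_j$ and $L=L_j$. Define
$$t_{j_0}=0,\qquad t_{j+1}=t_j+L_jk_j^{-2},\qquad s_j(t)=k_j^2(t-t_j),$$
$$\rho^j_t(x)=k_j^{-1}W^j_y(s_j(t),k_jx_1),\qquad\rho^*_t=\sum_{j\ge j_0}\rho^j_t,\qquad m^*_t=1+\rho^*_t .$$
By (4.7), $t_j\to\infty$. We call $\rho^j$ *level $j$*. To observe it, we use the smooth functions on $\mathbb T^d$ given for $|x_1|\le\pi$ by
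$$\mathsf Y_j(x)=\pi k_j^2\int_{k_j|x_1|}^\infty\beta\,dy,\qquad\mathsf Z_j(x)=-\pi\big(k_j^2\beta'+k_j\beta\big)(k_j|x_1|).$$
Their $C^N$ norms are at most $C_Nk_j^{N+2}$ for every $N$.

**Lemma 4.3.**

(i) $m^*$ is a flow on $[0,\infty)$. For $t\in[t_j,t_{j+1}]$, we have $\|\rho_t^*\|_\infty\le C/k_j$, and the spectrum of $\rho^*_t$ lies in $\{ne_1:|n|\ge\Lambda^{j-2}\}$.

(ii) For all $j$ and $t$, $\langle\mathsf Y_j,\rho^*_t\rangle=Y_j(s_j(t))$ and $\langle\mathsf Z_j,\rho^*_t\rangle=Z_j(s_j(t))$.

(iii) Every flow $\mu$ satisfies
$$k_j^{-2}\frac d{dt}\langle\mathsf Y_j,\mu_t\rangle\ge\langle\mathsf Z_j,\mu_t\rangle\quad\text{for a.e. }t .$$
For $\mu=m^*$, equality holds when $-1<s_j(t)<L_j+1$.

*Proof.* (i) Level $j$ vanishes unless $t_j-Sk_j^{-2}<t<t_{j+1}+Sk_j^{-2}$. Since all $L_i\ge2\Lambda^2S$, at most two levels are present at any time, and they are consecutive. Only levels $j-1,j,j+1$ can occur in $[t_j,t_{j+1}]$.

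Consecutive levels have disjoint spatial supports. Indeed, if $y\in\pm(1,2)$ modulo $2\pi\Lambda$, then $\Lambda y\in\pm(\Lambda,2\Lambda)$ modulo $2\pi\Lambda$, and $W$ vanishes there.

Each $\rho^j$ solves (2.1) with flux $(W^j_{yy}-W^j_s)(s_j(t),k_jx_1)e_1$. By (4.5) and the disjointness of supports, the total flux is bounded by $m^*$. Finally, $\rho^j$ has mean zero and period $2\pi/\Lambda^{j-1}$ in $x_1$.

(ii) Write $\rho^i_t(x)=k_j^{-1}g'(k_jx_1)$, with the odd function
$$g(y)=(k_j/k_i)^2\,W^i(s_i(t),k_iy/k_j).$$
Integration by parts gives
$$\langle\mathsf Y_j,\rho^i_t\rangle=\int\beta g\,dy,\qquad\langle\mathsf Z_j,\rho^i_t\rangle=\int\beta\,(g''-k_j^{-1}g')\,dy .$$
For $i=j$ these are the quantities (4.4). For $i<j$ and for $i=j+1$, the function $g$ vanishes on $(1,2)$. For $i\ge j+2$, it is $2\pi/\Lambda$-periodic with mean zero, and (4.2) applies.

(iii) We have $k_j^2\mathsf Z_j=\Delta\mathsf Y_j-|\nabla\mathsf Y_j|$, so the inequality follows from (2.1). Since $\langle\mathsf Z_j,\lambda\rangle=-1$, the equality is the identity $Y_j'=Z_j-1$ of (4.6). ∎

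## 5. Estimates of the cost functional

The variation in [13] mixes the optimal control with another one in a fixed small proportion. Here we mix flows, and let the proportion grow as fast as the constraint allows.

**Lemma 5.1.** Assume Hypothesis 3.1, and put $T_0=2+C_1/(\delta c_0)$. Let $m$ be an optimal flow with $m_t\ne\bar m_t$ throughout $[T_0,\tau]$, where $T_0<\tau\le T$. Then
$$\int_{T_0}^\tau e^{R(t)}F(t,m_t)\,dt\le MT_0,\qquad R(t):=\delta c_0\int_{T_0}^t\frac{ds}{r(s)} .$$

*Proof.* Let $m^0$ be the flow with drift $\bar b$ starting from $\mu_0$. Let $h=0$ on $[0,2]$, and let $h$ increase linearly to $1$ on $[2,T_0]$. Then $\nu=(1-h)m^0+h\bar m$ solves (2.1) with flux
$$\bar b\nu+h'\,\nabla\Delta^{-1}(m^0-\bar m).$$
On $[2,T_0]$, Lemma 4.1 bounds this flux by $(1-\delta)\nu+\delta c_0\le\nu$. Hence $\nu$ is a flow from $\mu_0$ to $\bar m_{T_0}$.

Put $\varepsilon=e^{-R(\tau)}$ and $\eta(t)=\varepsilon e^{R(t\wedge\tau)}\le1$. Define
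$$\tilde m=(1-\varepsilon)m+\varepsilon\nu\quad\text{on }[0,T_0],\qquad\tilde m=(1-\eta)m+\eta\bar m\quad\text{on }[T_0,T].$$
On the second interval, $\tilde m$ has flux
$$(1-\eta)G+\eta\,\bar b\,\bar m+\eta'\,\nabla\Delta^{-1}\rho .$$
This is bounded by $\tilde m$, because $\eta'r\le\delta c_0\eta\le\delta\eta\bar m$. So $\tilde m$ is a flow. Optimality of $m$ and convexity of $F$ give
$$0\le J_T(\tilde m)-J_T(m)\le\varepsilon MT_0-\int_{T_0}^T\eta(t)F(t,m_t)\,dt .$$
Dividing by $\varepsilon$ proves the lemma. ∎

We next construct a linear cost for which $m^*$ is optimal. Let $\phi$ be as in Theorem 3.3. Put $\gamma=\max\{2,2/y_*\}$ and, for $0<\varepsilon\le1/2$,
$$\phi_j=\phi(\Lambda^{j-2}),\qquad L_j=L_*+\frac{\phi_j-\phi_{j-1}}{2\gamma},\qquad\alpha_j=\big(\varepsilon e^{-\gamma L_*}\big)^je^{-\phi_j/2}.$$
Since $\mathcal I(\phi)=\infty$, the series $\sum\phi_j\Lambda^{-2j}$ diverges. By Tonelli's theorem, so does $\sum(\phi_j-\phi_{j-1})\Lambda^{-2j}$. Thus (4.7) holds. Since $\phi_j/j\to\infty$, we also have
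$$e^{-3\phi_j/4}=o(\alpha_j),\qquad\alpha_j=o(k_j^{-N})\quad\text{for every }N.\tag{5.1}$$

Let $\Psi(z)=e^{\gamma z}-1-\gamma z$ for $z\ge0$, and $\Psi(z)=0$ for $z\le0$. Let $\xi$ be smooth and nondecreasing, with $\xi=0$ on $(-\infty,-1]$ and $\xi=1$ on $[0,\infty)$. Define
$$a_j(s)=\alpha_j\,\xi(s)\,\Psi(L_j+1-s),\qquad f_t=-\sum_j\big[a_j'(s_j(t))\,\mathsf Y_j+a_j(s_j(t))\,\mathsf Z_j\big].$$
Each $a_j$ is nonnegative, of class $C^{1,1}$, and supported in $[-1,L_j+1]$.

In the rest of this section, $c$ and $C$ do not depend on $j$, $j_0$ or $\varepsilon$. Since $\alpha_je^{\gamma L_j}=\varepsilon\alpha_{j-1}$,
$$\|a_j\|_{W^{2,\infty}}+\|a_j\|_{W^{1,1}}\le C\varepsilon\alpha_{j-1}.\tag{5.2}$$
For $s\ge0$ we have $-a_j'\ge\gamma a_j$. By (4.6), it follows that
$$-a_j'(s)Y_j(\sigma)-a_j(s)Z_j(\sigma)\ge\frac{y_*}3\big(|a_j'|+a_j\big)(s)\qquad(s\ge0,\ -1\le\sigma\le L_j+1).\tag{5.3}$$

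**Lemma 5.2.** Every flow $\mu$ on $[0,\infty)$ starting from $m^*_0$ satisfies
$$\int_0^\infty\langle f_t,\mu_t-m^*_t\rangle\,dt\ge0,$$
and the integral converges absolutely.

*Proof.* By (5.2), the supremum norm of the $j$th term of $f_t$ has time integral at most $C\alpha_{j-1}$. This is summable, so we may treat the terms separately.

Put $y(t)=\langle\mathsf Y_j,\mu_t-m_t^*\rangle$ and $z(t)=\langle\mathsf Z_j,\mu_t-m^*_t\rangle$. Since $y(0)=0$, integration by parts turns the $j$th integral into
$$\int_0^\infty a_j(s_j(t))\big(k_j^{-2}\dot y(t)-z(t)\big)\,dt .$$
This is nonnegative by Lemma 4.3(iii). ∎

The next two lemmas allow us to realize $f_t$ as a subgradient of a convex cost at $m_t^*$. Put
$$\Sigma(t)=\sum_j\big(|a_j'|+a_j\big)(s_j(t)),\qquad A(t)=\sum_j(a_j\vartheta_j)(s_j(t)).$$

**Lemma 5.3.** If $\varepsilon$ is small enough, then for $t\in[t_j,t_{j+1}]$,
$$c\alpha_j\le A(t)\le\Sigma(t)\le C\alpha_{j-1},\qquad\langle f_t,\rho^*_t\rangle\ge c\,\Sigma(t).$$

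*Proof.* For $0\le s\le L_j$, we have $a_j\vartheta_j=\alpha_j\theta\,\Psi(z)e^{-z}$ with $z=L_j+1-s\ge1$. This is at least $c\alpha_j$. Level $j-1$ contributes at most $C\alpha_{j-1}$ to $\Sigma$, because $s_{j-1}(t)\ge L_{j-1}$. Levels $j$ and $j+1$ are bounded by (5.2).

For the last inequality, use Lemma 4.3(ii). Estimate (5.3) applies to levels $j-1$ and $j$. Level $j+1$ contributes at most $C\varepsilon\alpha_j$ in absolute value to either side, and this is absorbed when $\varepsilon$ is small. ∎

**Lemma 5.4.** If $\varepsilon$ is small enough, then for all $t,t'\ge0$,
$$A(t')\ge A(t)+\langle f_t,m^*_{t'}-m^*_t\rangle .$$

*Proof.* By Lemma 4.3(ii), the left side minus the right side is $\sum_jD_j(s_j(t),s_j(t'))$. Dropping the index $j$ on the right,
$$D_j(s,s')=(a\vartheta)(s')-(a\vartheta)(s)+a'(s)\big(Y(s')-Y(s)\big)+a(s)\big(Z(s')-Z(s)\big).$$
By (4.6), $(a\vartheta)'=-a'Y'-aZ'$ almost everywhere. Hence
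$$D_j(s,s')=\int_s^{s'}\big[(a'(s)-a'(\sigma))Y'(\sigma)+(a(s)-a(\sigma))Z'(\sigma)\big]d\sigma .$$
These two formulas and (5.2) give, for all $s,s'$,
$$|D_j(s,s')|\le C\varepsilon\alpha_{j-1}\min\{1,|s-s'|^2\}.\tag{5.4}$$

We claim that $D_j(s,s')\ge0$ whenever $s,s'\notin[-S,0)$. If in addition $s$ or $s'$ lies in $[L_j-S,L_j]$, we claim that
$$D_j(s,s')\ge c\alpha_j\min\{1,|s-s'|^2\}.\tag{5.5}$$

Suppose first that $s,s'\in[0,L_j+1]$. Then
$$D_j(s,s')=\int_s^{s'}\big[(a'+a)(\sigma)-(a'+a)(s)\big]\vartheta(\sigma)\,d\sigma .$$
On $(0,L_j+1)$ we have $(a'+a)'\ge\alpha_j$, since $\Psi''-\Psi'\ge1$ on $(0,\infty)$. Also $\vartheta\ge c$ on $[L_j-S-1,L_j+1]$. Both claims follow in this case.

If $s\notin[-S,L_j+1]$, replacing $s$ by $L_j+1$ does not change $D_j$. If $s'\notin[-S,L_j+1]$, then $(Y,Z)(s')=\chi(s')\,(Y,Z)(L_j+1)$. By (5.3), replacing $s'$ by $L_j+1$ does not increase $D_j$. The point $L_j+1$ is at distance at least $1$ from $[L_j-S,L_j]$. Thus both claims reduce to the first case.

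Now let $\Theta_j=\{t:-S\le s_j(t)<0\}$. For $i>j$, the sets $\Theta_i$ and $\Theta_j$ are at distance at least $k_j^{-2}$. The set $\Theta_{j_0}$ contains only negative times. On $\Theta_j$, for $j>j_0$, we have $s_{j-1}\in[L_{j-1}-S,L_{j-1}]$.

The term $D_j$ can be negative only if $t$ or $t'$ lies in $\Theta_j$. There are at most two such indices. If there is none, we are done. Otherwise let $j>j_0$ be the smallest, and put
$$h=\min\{1,k_{j-1}^4|t-t'|^2\}.$$
Then $D_{j-1}\ge c\alpha_{j-1}h$ by (5.5), while $|D_j|\le C\varepsilon\alpha_{j-1}h$ by (5.4). If there is a second index $i>j$, then $h\ge\Lambda^{-4}$, so (5.4) gives $|D_i|\le C\varepsilon\alpha_{j-1}h$ as well. The sum is therefore nonnegative for small $\varepsilon$. ∎

## 6. The proofs of the main theorems

*Proof of Theorem 3.2.* Let $m$ be optimal, and suppose that $m_\tau\ne\bar m_\tau$ for some $\tau\in(T_0,T]$. By Lemma 3.1(i), the flows differ throughout $[T_0,\tau]$. By Lemma 5.1, the part of this interval where $e^{R(t)}F(t,m_t)\ge M$ has measure at most $T_0$.

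Divide the remaining part into the sets $E_i$, $i\ge1$, on which $C_14^{-i}<r\le C_14^{1-i}$. On $E_i$, (4.1) and the definition of $R$ give
$$R\le\log M+\phi(2^i)+C_1i,\qquad R'\ge\frac{\delta c_0}{C_1}\,4^{i-1}.$$
Since $R$ increases from $0$, the first bound is also a bound for $\int_{E_i}R'\,dt$. Consequently,
$$\tau\le2T_0+\frac{4C_1}{\delta c_0}\sum_{i\ge1}4^{-i}\big(\log M+\phi(2^i)+C_1i\big).$$
Monotonicity of $\phi$ gives $\sum_i4^{-i}\phi(2^i)\le\frac83\mathcal I(\phi)$. Hence $\tau<T_*$ when $C(d)$ is large enough. Singularity follows from Lemma 3.1(i). ∎

*Proof of Theorem 3.3.* Fix $\varepsilon$ as in Lemmas 5.3 and 5.4. Take $j_0$ large and $\mu_0=m^*_0$. By Lemma 4.3(i), $\mu_0$ is as close to $1$ as we wish. It is enough to construct costs of the stated kinds such that
$$F(t,m^*_t)>0,\qquad F(t,\mu)\ge F(t,m^*_t)+\langle f_t,\mu-m^*_t\rangle\qquad\text{for all }t,\mu.\tag{6.1}$$
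Indeed, suppose that an optimal flow $\mu$ for the horizon $T$ reaches $\lambda$. Then $\mu_T=\lambda$, and we extend $\mu$ by $\lambda$ after $T$. By (6.1) and Lemma 5.2,
$$J_T(\mu)=\int_0^\infty F(t,\mu_t)\,dt\ge\int_0^\infty F(t,m_t^*)\,dt>J_T(m^*),$$
which contradicts optimality.

For $t\in[t_j,t_{j+1}]$, Lemma 4.3(i) gives
$$\|\rho^*_t\|_\phi^2\le e^{-\phi_j},\qquad\|K_\phi*\rho^*_t\|_{C^N}\le C_Ne^{-3\phi_j/4}\sum_{n\ge1}n^Ne^{-\phi(n)/4}.\tag{6.2}$$
By (5.1), both quantities are $o(\alpha_j)$, for every $N$.

(a) Put $g_t=f_t-K_\phi*\rho^*_t$. For large $j_0$, Lemma 5.3 and (6.2) give
$$\langle g_t,\rho_t^*\rangle\ge c\,\Sigma(t),\qquad\|g_t\|_{C^N}\le C_Nk_j^{N+2}\,\Sigma(t).$$
Define $\psi_t=g_t/\langle g_t,\rho_t^*\rangle^{1/2}$. This is continuous in $t$, and on $[t_j,t_{j+1}]$,
$$\|\psi_t\|_{C^N}\le C_Nk_j^{N+2}\alpha_{j-1}^{1/2}.$$
By (5.1), the right side tends to zero for every $N$. This proves the decay of $\psi_t$, and its smallness when $j_0$ is large.

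The cost in (a) satisfies Hypothesis 3.1 and is positive at $m_t^*$. Its linear derivative there is
$$K_\phi*\rho_t^*+\langle\psi_t,\rho^*_t\rangle\psi_t=f_t .$$
Convexity gives (6.1). Lemma 3.1(ii) then excludes singular intervals.

(b) Define
$$F(\mu)=\max\Big\{\tfrac12\|\mu-\lambda\|_\phi^2,\ \sup_{t\ge0}\big[A(t)+\langle f_t,\mu-m^*_t\rangle\big]\Big\}.$$
Both $A(t)$ and $\|f_t\|_{C^1}$ are bounded. Hence $F$ is convex, bounded and Lipschitz for the 1-Wasserstein distance.

For large $j_0$, Lemma 5.3 and (6.2) give $A(t)\ge\|\rho_t^*\|_\phi^2$. Together with Lemma 5.4, this shows that $F(m^*_t)=A(t)>0$, and (6.1) follows. As $t\to\infty$, we have $m_t^*\to\lambda$ and $A(t)\to0$. Therefore $F(\lambda)=0$, and Hypothesis 3.1 holds. ∎

*Proof of Theorem 3.4.* Let $m$ be an optimal flow, with flux $G$. In this proof, $\rho=m-\lambda$ and $f_t=K*\rho_t$. The function $f$ is Lipschitz by (2.1). Let $w$ be given by Theorem 2.2(iv).

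*Step 1: a decreasing quantity.* The set of flows from $\mu_0$ is convex, so $m$ also minimizes the linearized cost $\int_0^T\langle f_t,\mu_t\rangle dt$. For a flow $\mu$ with drift $b$, this cost equals
$$\langle w(0),\mu_0\rangle+\int_0^T\langle|w_x|+bw_x,\mu_t\rangle\,dt .$$
The last integral is nonnegative, and it vanishes for $b=-\operatorname{sign}w_x$. Hence $w_xG=-|w_x|m$ almost everywhere. It follows that
$$\frac d{dt}\langle w,m\rangle=-2F(m_t),\qquad\frac d{dt}\langle w,\lambda\rangle=\|w_x\|_{L^1(\lambda)} .$$
Thus
$$g(t):=\langle w(t),\rho_t\rangle=\int_t^TD(s)\,ds,\qquad D:=2F(m)+\|w_x\|_{L^1(\lambda)}\ge0 .$$

Let $\varphi$ solve $-\partial_t\varphi-\varphi_{xx}=f$ with $\varphi(T)=0$. Then
$$\varphi(t)-w(t)=\int_t^Te^{(s-t)\Delta}|w_x(s)|\,ds .\tag{6.3}$$
This function is nonnegative, and its mean is at most $g(t)$. For $t\ge1$ we have $\rho_t\ge c_0-1$. Therefore
$$c_0\,g(t)\le\langle\varphi(t),\rho_t\rangle\le\sum_{n\ne0}|\hat\varphi_n(t)|\,|\hat\rho_n(t)|,\tag{6.4}$$
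where the subscript $n$ denotes a Fourier coefficient. Only modes with $\kappa_n>0$ contribute, and we restrict all sums to them.

*Step 2: estimates for one mode.* Equation (2.1) reads $\hat\rho_n'=-n^2\hat\rho_n-in\hat G_n$, with $|\hat G_n|\le1$. For $t\ge1$, this gives $|\hat\rho_n|\le2/|n|$ and $|\hat\rho_n'|\le3|n|$. From the equation for $\varphi$ and from (6.3), respectively,
$$|\hat\varphi_n(t)|\le\frac{2\kappa_n}{|n|^3},\qquad|\hat\varphi_n(t)|\le\frac{D(t)}{|n|}+\int_t^Te^{-n^2(s-t)}D(s)\,ds.\tag{6.5}$$

Let $1\le t\le T-1$. Since $D\ge\kappa_n|\hat\rho_n|^2$, the bound on $\hat\rho_n'$ gives
$$g(t)\ge\kappa_n\int_0^1\big(|\hat\rho_n(t)|-3|n|s\big)_+^2\,ds=\frac{\kappa_n|\hat\rho_n(t)|^3}{9|n|}.$$
Hence
$$|\hat\rho_n(t)|\le\frac3{|n|}\min\big\{1,(n^4g(t)/\kappa_n)^{1/3}\big\}.\tag{6.6}$$

*Step 3: summation.* Put $\Gamma=28/c_0$. By the first bound in (6.5), the modes with $n^2g(t)>\Gamma\kappa_n$ contribute at most
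$$\frac{4g(t)}\Gamma\sum_{n\ne0}n^{-2}\le\frac{c_0}2\,g(t)$$
to (6.4). For $z>0$, define the nonincreasing function
$$\omega_n(z)=\frac3{|n|z}\min\big\{1,(n^4z/\kappa_n)^{1/3}\big\}\,\mathbf 1_{\{n^2z\le\Gamma\kappa_n\}}.$$
Its integral does not depend on $\kappa_n$:
$$\int_0^\infty\omega_n(z)\,dz=\frac3{|n|}\big(3+\log(\Gamma n^2)\big).$$

Suppose that $1\le\tau\le T-1$ and $g(\tau)>0$. By (6.4) and (6.6),
$$\frac{c_0}2\le\sum_n|\hat\varphi_n(t)|\,\omega_n(g(t))\qquad(1\le t\le\tau).$$
Insert the second bound in (6.5) and integrate in $t$. The function $\omega_n(g(t))$ is nondecreasing while $g>0$, and $D=0$ almost everywhere on $\{g=0\}$. Fubini's theorem and $D=-g'$ give
$$\frac{c_0}2(\tau-1)\le\sum_n\Big(\frac1{|n|}+\frac1{n^2}\Big)\int_{\{g>0\}}D\,\omega_n(g)\,ds\le\sum_{n\ne0}\frac{6\big(3+\log(\Gamma n^2)\big)}{n^2}.$$
So $\tau\le T_1$ for an absolute constant $T_1\ge1$.

Take $T^*=T_1+2$. If $T>T^*$, then $g(T_1+1)=0$. Hence $F(m_t)=0$ and $K*\rho_t=0$ on $[T^*,T]$, and (3.1) gives $p=0$ there. ∎

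**Remark 6.1.** We return to Example 1.1, for sufficiently long horizons.

If $\alpha<2$, every optimal control becomes singular, in every dimension. This persists when we add any bounded, nonnegative, differentiable convex cost that vanishes at $\lambda$.

If $\alpha\ge2$ and $d=1$, every optimal control is still singular after the time $T^*$. However, an arbitrarily small perturbation as in Theorem 3.3(a) removes all singular intervals for a suitable initial law.

Two cases remain open. Our results do not decide the unperturbed example when $\alpha\ge2$ and $d\ge2$. We also do not know whether the cost in Theorem 3.3 can be chosen both smooth and independent of time.
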